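# A Short Proof of the Guarantees for Persistent Surveillance with Unknown Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Baykal's algorithm for monitoring Poisson events of unknown rates at several stations. Its main guarantee bounds the error of the rate estimates and, through that error, the quality of the resulting policy. We give a short proof from Jensen's and Chebyshev's inequalities. The proof needs no Poisson tail estimate, covers every Gamma prior, and yields a larger success probability. The original policy factor is recovered when the policy is evaluated at the estimated rates, as it is in the original proof. For balance evaluated at the true rates, we show that this factor is false and supply a correct one.

## 1 Introduction

We study a robot that tours $n$ stations repeatedly and waits at each for randomly occurring events. It aims to see equally many events at every station, but must learn the event rates as it goes. Baykal [1] chooses waiting times that are long enough to shrink each posterior variance, and then lengthens them until the predicted counts agree.

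The main result of [1] has two parts. Theorem 5 states that, in cycle $k$, the estimate of the rate $\lambda_i$ has error less than $\xi$ with probability greater than

$$(1-\epsilon)^{k-1}\Big(1-\frac{\delta^{k-1}\operatorname{Var}(\lambda_i)}{\xi^2}\Big),\tag{1}$$

where $\epsilon$ and $\delta$ are parameters of the algorithm. Theorem 6 states that the policy is within an explicit factor $\Delta$ of optimal, with probability greater than the product of these bounds over the stations.

In this paper, we obtain both probability bounds from one inequality about a single cycle. If $v$ is a posterior variance, Chebyshev's inequality gives success probability at least $(1-v/\xi^2)_+$, where $x_+=\max(x,0)$. This is a convex function of $v$. It can therefore be carried from cycle to cycle using only the *mean* of a Poisson count.

## 2 Related Work

Yu, Karaman and Rus [2] treated the problem with known rates. The balance objective and the form of its maximizers come from their work. The Bayesian algorithm and the guarantees studied here are due to Baykal [1]. A multi-author version appears in [3], and later work [4] addresses time-varying rates. Our comparisons and theorem numbers refer to [1]. We know of no earlier simplification of its proof.

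That proof combines a credible interval with Short's Poisson tail inequality [5], inverted through the Lambert $W$ function, to show that the variance probably contracts in each cycle. It then chains these events and applies the law of total variance and Chebyshev's inequality. We keep three of its ideas: splitting at the upper credible limit, using Chebyshev's inequality, and bounding sums of reciprocal rates from both sides.

In contrast to [1], we never estimate the probability that the variance contracts. The tail inequality, its inversion and both intermediate variance bounds are replaced by Lemma 1, which is iterated in the standard submartingale fashion. This also justifies the product over stations, which [1] asserts although the waiting times couple the stations. We use no lemma of [1].

## 3 Problem Definition

The rates $\lambda_1,\dots,\lambda_n$ have independent Gamma priors with arbitrary shapes $\alpha_{i,0}>0$ and rate parameters $\beta_{i,0}>0$. Write $V_i=\alpha_{i,0}/\beta_{i,0}^2$ for the prior variance, and $\mathcal F_k$ for the observations of the first $k$ cycles.

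The policy $\pi_k=(t_{1,k},\dots,t_{n,k})$ lists the waiting times of cycle $k$ and is determined by $\mathcal F_{k-1}$. Given $\mathcal F_{k-1}$ and the rates, the counts $N_{i,k}$ are independent Poisson variables with means $\lambda_it_{i,k}$.

Probabilities are taken over both rates and observations. The display in Theorem 5 of [1] carries a conditioning on the history, but its proof averages over that history. Section 6 shows that this averaging is necessary.

For a policy $\pi=(t_1,\dots,t_n)$ and a rate vector $\mu$, the two objectives are

$$f_{\rm obs}(\pi;\mu)=\sum_i\mu_it_i,\qquad f_{\rm bal}(\pi;\mu)=\frac{\min_i\mu_it_i}{\sum_i\mu_it_i}.$$

We have $f_{\rm bal}\le1/n$, with equality exactly when all $\mu_it_i$ agree. An oracle that knows the rates and has the same total waiting time $T$ as $\pi_k$ therefore uses the policy $\pi^\circ$ given by [2, Lemma 2]:

$$t_i^\circ=\frac{T}{\lambda_i\sigma},\qquad \sigma=\sum_i\lambda_i^{-1}.$$

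For tolerances $\xi_i>0$, we keep the notation of [1]:

$$\sigma_{\min}=\sum_i(\lambda_i-\xi_i)^{-1},\qquad \sigma_{\max}=\sum_i(\lambda_i+\xi_i)^{-1},\qquad \Delta=\frac{\sigma_{\min}}{\sigma_{\max}}.$$

This definition presupposes $\xi_i<\lambda_i$ for all $i$, and we set $\Delta=\infty$ otherwise. Despite the subscripts, $\Delta>1$, so "within a factor $\Delta$" means a ratio between $1/\Delta$ and $\Delta$. The last display in [1], $f_{\rm bal}>\Delta/n$, has the factor inverted.

## 4 Methods

We recall the algorithm of [1] and extract the two properties that the probability bound needs. Fix $\epsilon\in(0,\frac12)$ and $\delta\in(0,1)$.

### 4.1 Learning the Rates

After cycle $k$, set

$$\alpha_{i,k}=\alpha_{i,k-1}+N_{i,k},\quad \beta_{i,k}=\beta_{i,k-1}+t_{i,k},\quad \hat\lambda_{i,k}=\frac{\alpha_{i,k}}{\beta_{i,k}},\quad v_{i,k}=\frac{\alpha_{i,k}}{\beta_{i,k}^2}.$$

Waiting times depend only on earlier observations, so the likelihood of a history is proportional to $\prod_i\prod_{j\le k}\lambda_i^{N_{i,j}}e^{-\lambda_it_{i,j}}$. Given $\mathcal F_k$, the rates are thus independent $\operatorname{Gamma}(\alpha_{i,k},\beta_{i,k})$ variables, with means $\hat\lambda_{i,k}$ and variances $v_{i,k}$. This gives the first property:

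$$\text{given }\mathcal F_{k-1},\text{ the pairs }(\lambda_i,N_{i,k}),\ i\in[n],\text{ are independent.}\tag{2}$$

### 4.2 Controlling the Uncertainty

Fix a station $i$ and a cycle $k$, and let $\alpha,\beta,v$ be the station's values before that cycle. Define $\lambda^{\rm u}$ and $K$ by

$$\mathbb P(\lambda_i\le\lambda^{\rm u}\mid\mathcal F_{k-1})=1-\epsilon/2,\qquad K(t)=\delta v(\beta+t)^2-\alpha.$$

With $H(x,y)=x-y+y\ln(y/x)$, the algorithm finds a positive solution $t^{\rm low}_{i,k}$ of

$$H\big(\lambda^{\rm u}t,K(t)\big)=\tfrac12W\Big(\frac{(\epsilon-2)^2}{2\epsilon^2\pi}\Big),\qquad K(t)\ge\lambda^{\rm u}t.\tag{3}$$

The inequality specifies the branch used in [1], whose tail estimate requires it. A solution exists by continuity, since the left side vanishes where $K(t)=\lambda^{\rm u}t$ and tends to infinity with $t$. Our guarantees use only the inequality in (3).

### 4.3 Balancing the Policy

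The waiting times are

$$t_{i,k}=\frac{N_{\max}}{\hat\lambda_{i,k-1}},\qquad N_{\max}=\max_j\hat\lambda_{j,k-1}t^{\rm low}_{j,k},\tag{4}$$

so $t_{i,k}\ge t^{\rm low}_{i,k}$. The convex function $K(t)-\lambda^{\rm u}t$ is negative at $0$ and nonnegative at $t^{\rm low}_{i,k}$. It is therefore nonnegative at $t_{i,k}$, which is the second property:

$$\frac{\alpha+\lambda^{\rm u}t_{i,k}}{(\beta+t_{i,k})^2}\le\delta v.\tag{5}$$

## 5 Analysis

We first state the one-cycle inequality, then the error bound, and finally the comparison with the oracle. The proofs are in Section 8. Put

$$q=1-\frac\epsilon2,\qquad p_{i,k}=q^{k-1}\Big(1-\frac{\delta^{k-1}V_i}{\xi_i^2}\Big)_+ .$$

Thus $p_{i,k}$ is at least the bound (1) with $\xi=\xi_i$.

**Lemma 1 (One-Cycle Inequality).** *For every station $i$, cycle $k\ge1$ and constant $c\ge0$,*

$$\mathbb E\big[(1-cv_{i,k})_+\mid\mathcal F_{k-1}\big]\ge q\,(1-c\delta v_{i,k-1})_+.$$

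In [1], the same symbol denotes the estimate used to plan cycle $k$ and the estimate obtained after it. The next theorem covers both. Taking $S=\{i\}$ gives Theorem 5 of [1].

**Theorem 2 (Simultaneous $\xi$-Bound).** *For every $k\ge1$, $m\in\{k-1,k\}$, nonempty $S\subseteq[n]$ and tolerances $\xi_i>0$,*

$$\mathbb P\big(|\hat\lambda_{i,m}-\lambda_i|<\xi_i\text{ for all }i\in S\big)>\prod_{i\in S}p_{i,k}.$$

The passage from estimates to policies is deterministic. Write $\hat\lambda=(\hat\lambda_{i,k-1})_i$ for the estimates that define $\pi_k$. Let

$$\Gamma=\frac1n\max_i\Big(1+\sum_{j\ne i}\frac{1+\xi_i/\lambda_i}{1-\xi_j/\lambda_j}\Big),$$

with $\Gamma=\infty$ if some $\xi_i\ge\lambda_i$.

**Theorem 3 (Bounds on Policy Quality).** *For every $k\ge1$ and tolerances $\xi_i>0$, the following hold together with probability greater than $\prod_{i=1}^np_{i,k}$.*

*(a) For both $f=f_{\rm bal}$ and $f=f_{\rm obs}$, the value $f(\pi_k;\hat\lambda)$ is within a factor $\Delta$ of $f(\pi^\circ;\lambda)$.*

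*(b) The true balance $f_{\rm bal}(\pi_k;\lambda)$ is within a factor $\Gamma$ of the optimum $1/n$.*

*(c) If the tolerances are equal, the true expected count $f_{\rm obs}(\pi_k;\lambda)$ is within a factor $\Delta$ of $f_{\rm obs}(\pi^\circ;\lambda)$.*

Part (a) contains Theorem 6 of [1] in the sense of its original proof, which evaluates the policy at the estimated rates. In that sense the balance is identically $1/n$, so the true balance is the more informative quantity. For the true balance, Section 6 shows that the factor $\Delta$ fails. Part (b) is the correction, and $\Gamma$ is the smallest factor implied by the error bounds alone.

For the priors simulated in [1], the loss in $\epsilon$ disappears entirely.

**Corollary 4 (Prior Shapes at Least One).** *If every $\alpha_{i,0}\ge1$, then Lemma 1 and Theorems 2 and 3 hold with $q=1$.*

## 6 Results

We compare the bounds numerically and then give two examples that delimit what can be proved.

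**Size of the bounds.** Take $n=3$, $k=11$, $\epsilon=0.1$, $\delta=0.5$ and $V_i/\xi_i^2=10$. The joint probability stated in [1] is about $0.04$. Theorem 3 gives about $0.21$, and Corollary 4 gives about $0.97$. As $k\to\infty$, the last bound tends to one, while the first two tend to zero.

**The factor $\Delta$ fails for the true balance.** Take $n=2$, $k=1$ and a large parameter $L$. Let

$$\lambda_1\sim\operatorname{Gamma}(L^2,L^2),\quad \xi_1=\frac2L,\qquad \lambda_2=LR,\quad R\sim\operatorname{Gamma}(100,100),\quad \xi_2=\frac L5.$$

Both stations have $V_i/\xi_i^2=1/4$, so the probability claimed in Theorem 6 of [1] exceeds $9/16$. The estimates are the prior means $1$ and $L$.

Let $L\to\infty$. Then $\lambda_1\to1$ in probability. On the event $R>1/5$, the second station's terms in $\sigma_{\min}$ and $\sigma_{\max}$ tend to zero, so $\Delta\to1$ in probability. Meanwhile,

$$\frac{f_{\rm bal}(\pi_1;\lambda)}{1/2}=\frac{2\min(\lambda_1,R)}{\lambda_1+R}\longrightarrow\frac{2\min(1,R)}{1+R}$$

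in probability, and this limit is almost surely less than $1$. Even if every outcome with $\Delta=\infty$ counts as a success, the success probability has upper limit at most $\mathbb P(R\le1/5)$. By Chebyshev's inequality this is at most $1/64$, well below $9/16$.

The example uses station-specific tolerances, as Theorem 6 allows. We leave open the weaker true-balance assertion in which the probability is computed from $\max_iV_i$ and $\min_i\xi_i$.

**The bound (1) does not hold for every fixed history.** Take $n=1$, $k=2$ and $\xi^2>\delta V_1$, so that (1) is positive. Condition on $N_{1,1}=N$, an event of positive probability, and let $N\to\infty$. The parameter $\beta_{1,1}$ is constant, and $\lambda^{\rm u}/\hat\lambda_{1,1}\to1$.

Put $s=t_{1,2}/\beta_{1,1}$. Dividing (3) by $\alpha_{1,1}$ shows that

$$H\big(s\lambda^{\rm u}/\hat\lambda_{1,1},\ \delta(1+s)^2-1\big)\to0,$$

so $s$ stays bounded. The posteriors after cycles 1 and 2 thus have shape at least $N$ and bounded rate parameter. By Stirling's formula their densities are uniformly $O(N^{-1/2})$. For either estimate, the conditional probability of an error below $\xi$ therefore tends to zero.

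## 7 Conclusion

The probability guarantees of [1] follow from the conditional independence (2) and the quadratic inequality (5). Theorem 2 consequently holds for any rule that chooses waiting times from past observations and satisfies (5). In particular, the root-finding step (3) can be replaced by the quadratic equation $K(t)=\lambda^{\rm u}t$ without weakening Theorem 2 or Theorem 3.

## References

[1] C. Baykal. Persistent surveillance of stochastic events with unknown statistics. Manuscript, May 11, 2016.

[2] J. Yu, S. Karaman, and D. Rus. Persistent monitoring of events with stochastic arrivals at multiple stations. *IEEE Transactions on Robotics*, 31(3):521–535, 2015. Lemma numbering as in arXiv:1309.6041.

[3] C. Baykal, G. Rosman, K. Kotowick, M. Donahue, and D. Rus. Persistent surveillance of transient events with unknown statistics. DTIC report AD1033485.

[4] C. Baykal, G. Rosman, S. Claici, and D. Rus. Persistent surveillance of events with unknown, time-varying statistics. In *IEEE International Conference on Robotics and Automation*, 2017.

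[5] M. Short. Improved inequalities for the Poisson and binomial distribution and upper tail quantile functions. *ISRN Probability and Statistics*, 2013.

[6] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

## 8 Appendix

### 8.1 Technical Proofs

#### 8.1.1 Proof of Lemma 1

Use the notation of Section 4.2. On the event $\lambda_i\le\lambda^{\rm u}$, inequality (5) gives

$$\mathbb E[v_{i,k}\mid\mathcal F_{k-1},\lambda_i]=\frac{\alpha+\lambda_it_{i,k}}{(\beta+t_{i,k})^2}\le\delta v.$$

The function $x\mapsto(1-cx)_+$ is convex, nonincreasing and nonnegative. By Jensen's inequality,

$$\mathbb E\big[(1-cv_{i,k})_+\mid\mathcal F_{k-1},\lambda_i\big]\ge\mathbf 1\{\lambda_i\le\lambda^{\rm u}\}\,(1-c\delta v)_+.$$

Take expectations given $\mathcal F_{k-1}$. The indicator has conditional mean $q$. ∎

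#### 8.1.2 Proof of Theorem 2

For $0\le j\le k-1$, put

$$Z_j=\prod_{i\in S}\Big(1-\frac{\delta^{k-1-j}v_{i,j}}{\xi_i^2}\Big)_+.$$

For $j\ge1$, the factors are independent given $\mathcal F_{j-1}$, by (2). Applying Lemma 1 to each factor gives $\mathbb E[Z_j\mid\mathcal F_{j-1}]\ge q^{|S|}Z_{j-1}$. Hence

$$\mathbb E Z_{k-1}\ge q^{|S|(k-1)}Z_0=\prod_{i\in S}p_{i,k}.\tag{6}$$

Given $\mathcal F_{k-1}$, the errors $e_i=\hat\lambda_{i,m}-\lambda_i$ are also independent, by (2). They satisfy $\mathbb E[e_i^2\mid\mathcal F_{k-1}]\le v_{i,k-1}$. For $m=k-1$ this is an equality. For $m=k$ it holds because the posterior mean minimizes mean square error among all $\mathcal F_k$-measurable estimates, including $\hat\lambda_{i,k-1}$.

Chebyshev's inequality now gives

$$\mathbb P(|e_i|<\xi_i\mid\mathcal F_{k-1})>(1-v_{i,k-1}/\xi_i^2)_+.$$

The inequality is strict because the posterior density is positive on $(0,\infty)$, so that $0<|e_i|<\xi_i$ has positive conditional probability. Multiply over $i\in S$, take expectations and apply (6). ∎

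#### 8.1.3 Proof of Theorem 3

By Theorem 2, it suffices to work on the event that $|\hat\lambda_i-\lambda_i|<\xi_i$ for all $i$. We may assume that all $\xi_i<\lambda_i$, since otherwise both factors are infinite.

Put $\hat\sigma=\sum_i\hat\lambda_i^{-1}$ and $r_i=\lambda_i/\hat\lambda_i$. Both $\sigma$ and $\hat\sigma$ lie between $\sigma_{\max}$ and $\sigma_{\min}$. By (4) and the definition of $\pi^\circ$,

$$\hat\lambda_it_{i,k}=T/\hat\sigma,\qquad \lambda_it_{i,k}=r_iT/\hat\sigma,\qquad \lambda_it_i^\circ=T/\sigma.$$

**(a)** The ratio of the two values is $1$ for $f_{\rm bal}$ and $\sigma/\hat\sigma$ for $f_{\rm obs}$. Both ratios lie in $[1/\Delta,\Delta]$.

**(b)** Since $1-\xi_i/\lambda_i<1/r_i<1+\xi_i/\lambda_i$ for every $i$,

$$\frac1{f_{\rm bal}(\pi_k;\lambda)}=\max_i\Big(1+\sum_{j\ne i}\frac{r_j}{r_i}\Big)\le n\Gamma.$$

For sharpness, take an index $i$ attaining the maximum in $\Gamma$. Equality is approached as $\hat\lambda_i\uparrow\lambda_i+\xi_i$ and $\hat\lambda_j\downarrow\lambda_j-\xi_j$ for all $j\ne i$.

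**(c)** Let $\xi$ be the common tolerance. The ratio of the two values is $\bar r\sigma/\hat\sigma$, where $\bar r=\frac1n\sum_ir_i$. We use Chebyshev's sum inequality, in the form of the identity

$$n\sum_ix_iy_i-\sum_ix_i\sum_iy_i=\sum_{i<j}(x_i-x_j)(y_i-y_j).$$

Take $y_i=1/\lambda_i$. The right side is nonpositive for $x_i=\lambda_i/(\lambda_i+\xi)$, which increases with $\lambda_i$. It is nonnegative for $x_i=\lambda_i/(\lambda_i-\xi)$, which decreases with $\lambda_i$. Therefore

$$\sigma_{\max}\le\frac\sigma n\sum_i\frac{\lambda_i}{\lambda_i+\xi}<\bar r\sigma<\frac\sigma n\sum_i\frac{\lambda_i}{\lambda_i-\xi}\le\sigma_{\min}.$$

Dividing by $\hat\sigma\in(\sigma_{\max},\sigma_{\min})$ proves the claim. ∎

#### 8.1.4 Proof of Corollary 4

Only this refinement uses an outside result, Grünbaum's inequality in its log-concave form [6]: a real random variable $X$ with a log-concave density satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$.

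Every posterior has shape at least $1$ and is therefore log-concave. Since $1/e>\epsilon/2$, we have $\hat\lambda_{i,k-1}\le\lambda^{\rm u}$. Then (5) gives

$$\mathbb E[v_{i,k}\mid\mathcal F_{k-1}]=\frac{\alpha+\hat\lambda_{i,k-1}t_{i,k}}{(\beta+t_{i,k})^2}\le\delta v.$$

Jensen's inequality yields Lemma 1 with $q=1$. The proofs of Theorems 2 and 3 apply unchanged. ∎
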